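# STATIONARY PLANS ON A COUNTABLE STATE SPACE WITHOUT COUNTABLE ADDITIVITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

By a *charge* on a set we mean a finitely additive probability defined on all its subsets. A *problem* consists of a countable set $S$ of states, a countable set $A$ of acts, a law of motion $q$, and a bounded income function $r\ge 0$ on $S\times A$. If act $a$ is used in state $s$, you are paid $r(s,a)$, and the next state is drawn from the charge $q(\cdot\mid s,a)$. A *plan* $\pi$ chooses each act, possibly at random, from the history so far.

A plan has a *clock and finite memory* if it works as follows, for some finite set $M$. On day $n$, in state $s$ and with memory $m\in M$, it draws its act $a$ from a distribution depending on $(n,s,m)$. On seeing the next state $s'$, it draws a new memory from a distribution depending on $(n,s,m,a,s')$. Markov plans are those with $|M|=1$. The *stationary* plan $f^{(\infty)}$ uses the act $f(s)$ at every visit to $s$.

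Returns are computed as in Dubins and Savage [4]; see also Sudderth [12]. A *stop rule* $t$ is a stopping time that is finite on every history. The partial histories on which it has not yet stopped form a tree with no infinite branch. The expected income up to $t$ is defined by recursion on this tree: it is $0$ if $t$ stops at once, and otherwise

$$I_t(\pi)(s)=\int\Big[r(s,a)+\int I_{t'}(\pi')(s')\,dq(s'\mid s,a)\Big]\,d\pi_1(a\mid s). \tag{1}$$

Here $\pi_1$ selects the first act, $t'$ and $\pi'$ are the continuations of $t$ and $\pi$ after the first move, and an unbounded integrand is integrated through its truncations. If the plan has a memory, we count the memory as part of the history. The *return* of $\pi$ is $I(\pi)=\sup_t I_t(\pi)$, and the *optimal return* is $u^*=\sup_\pi I(\pi)$. Under countable additivity, $I(\pi)$ is the usual expected total income.

In a *goal problem*, one absorbing state is the goal. The income is $0$ there, and elsewhere $r(s,a)$ is the probability of moving to the goal. The return from any other state is then the probability of ever reaching the goal.

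Whether stationary plans are enough is a basic question of both [4] and Blackwell's paper [1]. Two of the known answers are these.

RESULT (i) (Ornstein [10], announced in [1]). *If $S$ is countable, $q$ is countably additive and $u^*$ is bounded, then for each $\epsilon>0$ some stationary plan satisfies*

$$I(f^{(\infty)})(s)\ge u^*(s)-\epsilon\qquad\text{for all } s. \tag{2}$$

RESULT (ii) (Dubins and Sudderth [5]). *In the general setting of [4], where the state space is arbitrary, there is a goal problem in which the goal can be reached from every state with probability arbitrarily near $1$, although from some state every stationary plan reaches it with probability $0$.*

Under the hypotheses of (i) it is also true that, if some plan is optimal, then some stationary plan is [2]. The role of countability of $S$ is well understood. On Borel state spaces both statements hold almost everywhere for any given distribution (Frid [6], Orkin [9]), while (2) itself can fail [10], [3].

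This paper determines the role of countable additivity. As far as we know, the earlier counterexamples to (2) with bounded return all have uncountably many states, and the countable, finitely additive case has remained undecided. We show that (i) fails completely in that case, even when an optimal plan exists, and even if randomization, a clock and a finite memory are allowed.

THEOREM 1. *There is a goal problem with countably many states, two acts and a finitely additive law of motion, such that*

(a) *one plan reaches the goal with probability $1$ from every state;*

(b) *from a certain state $s_0$, every plan with a clock and finite memory reaches the goal with probability $0$.*

*In particular, (b) holds for all stationary plans and all Markov plans, randomized or not.*

We also identify the feature of the law of motion that permits such a failure. A charge is *diffuse* if it vanishes on finite sets. Write

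$$q(\cdot\mid s,a)=q^c(\cdot\mid s,a)+\theta(s,a)\,\gamma(\cdot\mid s,a), \tag{3}$$

where $q^c$ is the sum of the point masses of $q$, $\theta$ is the remaining mass, and $\gamma$ is a diffuse charge. The charges $\gamma(\cdot\mid s,a)$ with $\theta(s,a)>0$ are the *diffuse parts* of the problem. Call a set $\Gamma$ of charges *dispersed* if there are disjoint sets $E_1,E_2,\dots$ and charges $\gamma_i\in\Gamma$ with $\gamma_i(E_i)\to1$.

THEOREM 2. *Let $S$ be countable and $u^*$ bounded. If the set of diffuse parts is not dispersed, then for each $\epsilon>0$ some stationary plan satisfies (2).*

This applies, for example, if there are only finitely many diffuse parts. It also applies if they are all bounded above, or all bounded below, by one positive multiple of a fixed charge.

Call $\Gamma$ *closed* if it is closed in the topology of setwise convergence. For closed sets the condition of theorem 2 is exact.

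THEOREM 3. *Let $\Gamma$ be a closed set of diffuse charges on a countably infinite set $S$. The conclusion of (i) holds for every problem on $S$ with bounded optimal return and diffuse parts in $\Gamma$ if and only if $\Gamma$ is not dispersed. If $\Gamma$ is dispersed, one of these problems is a goal problem with two acts that has properties (a) and (b) of theorem 1.*

## 2. Proofs

We use two standard facts. First, call $u\ge0$ *excessive* if

$$u(s)\ge r(s,a)+\int u\,dq(\cdot\mid s,a)\qquad\text{for all }s,a.$$

Then $I(\pi)\le u$ for all $\pi$, by induction on the stop rule (compare [1], theorem 2, and [4], theorem 2.12.1). For a single plan with a clock and finite memory, the same induction allows $u$ to depend on the day and the memory, and needs the inequality only after averaging over that plan's choices.

Second, if $u^*$ is bounded, then (1) holds with $I$ in place of $I_t$ and $I_{t'}$, because a nearly best stop rule can be chosen separately after each first move. Choosing nearly best plans in the same way shows that $u^*$ is excessive.

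### A family of ultrafilters

Let $W$ be the set of finite sequences (*words*) of positive integers (*letters*), including the empty word $\emptyset$. A word $w$ has length $|w|$ and letters $w_1,w_2,\dots$, and $w^j$ denotes the word formed by its first $j-1$ letters. Write $\sigma\preceq w$ if $\sigma$ is an initial segment of $w$, and put $[\sigma,w]=\{\tau:\sigma\preceq\tau\preceq w\}$.

For $N\ge1$, let $H(\sigma,N)$ be the set of words obtained from $\sigma$ by appending letters that are all at least $N$ and whose reciprocals sum to at least $N$. These sets are nonempty and decrease with $N$.

LEMMA 1. *There are ultrafilters $V_\sigma$ on $W$, one for each word $\sigma$, such that*

$$H(\sigma,N)\in V_\sigma\quad\text{for all }N, \tag{4}$$

$$B\in V_\sigma\quad\text{implies}\quad\{w\succeq\sigma: B\in V_\tau\text{ for all }\tau\in[\sigma,w]\}\in V_\sigma. \tag{5}$$

*Proof.* Consider families $(V_\sigma)$ of proper filters satisfying (4) and (5). The filters generated by the sets $H(\sigma,N)$ form such a family, since $H(\tau,N)\subset H(\sigma,N)$ whenever $w\in H(\sigma,N)$ and $\tau\in[\sigma,w]$. The union of a chain of such families is another. By Zorn's lemma there is a maximal family $(V_\sigma)$. We show that its members are ultrafilters.

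Fix $B\subset W$. For $Y\subset W$ put $Y(\sigma)=\{w\succeq\sigma:[\sigma,w]\subset Y\}$; this is empty if $\sigma\notin Y$. Define a decreasing transfinite sequence by $Y_0=W$,

$$Y_{\alpha+1}=\{\sigma: B\cap Y_\alpha(\sigma)\text{ meets every member of }V_\sigma\},$$

and intersections at limit ordinals. Let $Y$ be its eventual value.

We claim that $B\in V_\sigma$ for $\sigma\in Y$. For such $\sigma$, let $V'_\sigma$ be the filter generated by $V_\sigma$ and $B\cap Y(\sigma)$. It is proper because the sequence has stabilized at $Y$. For other $\sigma$, let $V'_\sigma=V_\sigma$.

Only (5) at words $\sigma\in Y$ needs checking for the new family. Suppose $C\supset C_0\cap B\cap Y(\sigma)$ with $C_0\in V_\sigma$. The set of $w\in Y(\sigma)$ such that $C_0\in V_\tau$ for all $\tau\in[\sigma,w]$ belongs to $V'_\sigma$. For these $w$ and $\tau$ we have $\tau\in Y$ and $Y(\tau)\subset Y(\sigma)$. Hence $C\supset C_0\cap B\cap Y(\tau)$, and $C\in V'_\tau$. So (5) holds, and maximality gives $V'_\sigma=V_\sigma$. This proves the claim.

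Define $Z_\alpha$ and $Z$ in the same way from the complement $B^c$. It remains to show that $Y\cup Z=W$. Each word outside $Y\cup Z$ has a pair of ranks $(\alpha,\beta)$, determined by its lying in $Y_\alpha\setminus Y_{\alpha+1}$ and in $Z_\beta\setminus Z_{\beta+1}$. Suppose there are such words, and take one, $\sigma$, whose pair is lexicographically least.

Some $C\in V_\sigma$ is disjoint from both $B\cap Y_\alpha(\sigma)$ and $B^c\cap Z_\beta(\sigma)$. By (5), choose $w\in C$ with $w\succeq\sigma$ and $C\in V_\tau$ for all $\tau\in[\sigma,w]$. Since $w$ lies in $B$ or in $B^c$, the set $[\sigma,w]$ is not contained in $Y_\alpha\cap Z_\beta$. Let $\tau$ be its shortest member outside $Y_\alpha\cap Z_\beta$.

If $\tau\in Y_\alpha$, then $[\sigma,\tau]\subset Y_\alpha$, so $Y_\alpha(\tau)\subset Y_\alpha(\sigma)$. In that case $B\cap Y_\alpha(\tau)$ misses $C\in V_\tau$. So $\tau\notin Y_{\alpha+1}$, whether or not $\tau\in Y_\alpha$. Likewise $\tau\notin Z_{\beta+1}$. Thus $\tau$ lies outside $Y\cup Z$, its ranks are at most $\alpha$ and $\beta$, and at least one of them is smaller. This contradicts the choice of $\sigma$. ∎

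We regard an ultrafilter as a charge with values $0$ and $1$. The integral of a bounded function is then its limit along the ultrafilter.

LEMMA 2. *Let $D$ be a set of words extending $\sigma$, none a proper initial segment of another, and let $B_d\in V_d$ for each $d\in D$. Then $V_\sigma$-almost every $w$ has this property: if $d\in D$ and $d\preceq w$, then $w\in B_d$.*

*Proof.* Suppose that the set $E$ of words lacking the property belongs to $V_\sigma$. By (5), there is $w\in E$ with $E\in V_\tau$ for all $\tau\in[\sigma,w]$. In particular $E\in V_d$, where $d$ is the initial segment of $w$ that lies in $D$. But no extension of $d$ lies in both $E$ and $B_d$. ∎

### The example

Fix an ultrafilter $Q$ on the positive integers that contains no finite set. The states are the goal, the *drawing states* $(\sigma,n)$, and the triples $(w,n,T)$. Here $\sigma$ is any word, $w$ is a nonempty word, and $n,T$ are positive integers. The two acts are *try* and *pass*.

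- From $(\sigma,n)$, under either act, $w$ is drawn from $V_\sigma$, then $T$ is drawn from $Q$, and the system moves to $(w,n+1,T)$. That is,
$$\int h\,dq=\int\Big[\int h(w,n+1,T)\,dQ(T)\Big]dV_\sigma(w).$$
- From $(w,n,T)$ with $n<T$, under either act, it moves to $(w,n+1,T)$.
- Suppose $n\ge T$, and $w$ consists of a word $\tau$ followed by a letter $k$. If you try, the system moves to the goal with probability $1/k$, and otherwise to $(\tau,n+1)$. If you pass, it moves to $(\tau,n+1,T)$. When $\tau=\emptyset$, passing has the same effect as trying.

Put $s_0=(\emptyset,1)$. When play starts at $s_0$, the coordinate $n$ records the day.

In each round, then, chance lengthens your word and makes you wait until day $T$. You choose one letter to try. If the trial fails, you lose that letter and all those after it. A newly drawn letter is worth nothing if it is the only one of its batch that you try, but the whole batch is worth a great deal. To use the batch, you must know where the previous word ended.

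*Proof of theorem 1(a).* Let $c$ be the length of the word in the most recent drawing state, with $c=0$ if there has been none. Use the following plan: pass if $c>0$ and the present word is longer than $c$, and otherwise try.

What this plan does after a drawing state does not depend on the earlier history. Let $\varphi(\sigma)$ be the supremum over $n$ of one minus its return from $(\sigma,n)$. Returns are at most $1$, since the function equal to $0$ at the goal and $1$ elsewhere is excessive.

If $\sigma$ consists of $\tau$ followed by $k$, the plan passes down to $\sigma$ and tries $k$. Hence $\varphi(\sigma)\le(1-1/k)\varphi(\tau)$, and by induction

$$\varphi(\sigma)\le\varphi(\emptyset)\prod_j(1-1/\sigma_j).$$

From $(\emptyset,n)$ the plan tries the last letter of the word drawn. So, by (4),

$$\varphi(\emptyset)\le\int\prod_j(1-1/w_j)\,dV_\emptyset(w)\le e^{-N}\qquad\text{for every }N.$$

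Thus $\varphi=0$. From any triple, the goal or a drawing state is reached in a bounded number of days, so the return there is also $1$. ∎

The reason for (b) is easiest to see for a rule under which the word left after a failed trial is a function $c(w)$ of the word drawn. Call $\sigma$ *safe* if $c(w)\succeq\sigma$ for $V_\sigma$-almost all $w$. The empty word is safe. Given a safe $\sigma$, apply lemma 2 to its minimal unsafe extensions $d$, with $B_d=\{w:c(w)\not\succeq d\}$. It follows that $c(w)$ is safe for almost all $w$. Such a rule therefore only ever tries newly drawn letters. The next lemma deals with randomization and memory.

LEMMA 3. *Let $M$ be finite. For each nonempty word $w$ and each $m\in M$, let $\kappa(\cdot,\cdot\mid w,m)$ be a probability distribution on $\{1,\dots,|w|\}\times M$. Then there is a function $G:W\times M\to[0,1]$ with $G(\emptyset,m)=0$ for all $m$, and*

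$$G(\sigma,m)=\int\sum_{j,m'}\kappa(j,m'\mid w,m)\Big[\frac1{w_j}+\Big(1-\frac1{w_j}\Big)G(w^j,m')\Big]\,dV_\sigma(w). \tag{6}$$

*Proof.* Fix $k\ge0$, and consider pairs $(\tau,m)$ with $|\tau|\ge k$ and bounded functions $h$ of such pairs. Abbreviating $\kappa(j,m'\mid w,m)$ to $\kappa$, put

$$a_k(\tau,m)=\int\sum_{j>k,\;m'}\frac{\kappa}{w_j}\,dV_\tau,\qquad b_k(\tau,m)=\int\sum_{j\le k,\;m'}\kappa\,dV_\tau,$$

$$P_kh(\tau,m)=\int\sum_{j>k,\;m'}\kappa\Big(1-\frac1{w_j}\Big)h(w^j,m')\,dV_\tau .$$

Then $a_k+b_k+P_k1=1$. For ordinals $\alpha$, taking the empty supremum to be $0$, define

$$G^k_\alpha=\sup_{\beta<\alpha}\,(a_k+P_kG^k_\beta),\qquad F^k_\alpha=\sup_{\beta<\alpha}\,(b_k+P_kF^k_\beta).$$

Both increase with $\alpha$. The first approximates the chance of success before any of the first $k$ letters is tried. The second approximates the chance that one of those letters is tried. We need three properties.

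First, by induction on $\alpha$,

$$G^k_\alpha+F^k_\alpha\le1. \tag{7}$$

Second, let $d$ be a word of length $l\ge k$. Let $c\ge0$ satisfy $c\ge 1/d_j+G^k_\alpha(d^j,m')$ for all $k<j\le l$ and all $m'$. Then

$$G^k_\beta(\tau,m)\le G^l_\beta(\tau,m)+cF^l_\beta(\tau,m)\qquad(\beta\le\alpha,\ \tau\succeq d,\ m\in M). \tag{8}$$

To see this, assume (8) for an ordinal $\xi<\beta$, and split the sum defining $(a_k+P_kG^k_\xi)(\tau,m)$ at $j=l$. Almost every $w$ extends $d$. So the terms with $k<j\le l$ contribute at most $cb_l$. In the terms with $j>l$ we have $w^j\succeq d$, so they contribute at most $a_l+P_l(G^l_\xi+cF^l_\xi)$. The total is at most the right side of (8). Taking the supremum over $\xi<\beta$ completes the induction.

Third, let $|d|=l$ and $F^l_\alpha(d,m)>y>0$. Then, for $V_d$-almost all $w$,

$$F^l_\alpha(\tau,m)\ge y\qquad\text{for all }\tau\in[d,w]. \tag{9}$$

Indeed, $(b_l+P_lF^l_\beta)(d,m)>y$ for some $\beta<\alpha$. Moreover $(b_l+P_lF^l_\beta)(\tau,m)=\int h\,dV_\tau$, where the function $h$ of $w$ does not depend on $\tau$. Now apply (5) to the set $\{h>y\}\in V_d$.

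We prove by induction on $\alpha$ that

$$G^{|\sigma|}_\alpha(\sigma,m)=0\qquad\text{for all }\sigma,m. \tag{10}$$

It is enough to assume (10) for $\alpha$, fix a word $\sigma$ of length $k$, and show that $a_k+P_kG^k_\alpha$ vanishes at every $(\sigma,m)$. Write $g=G^k_\alpha$ and $\bar g(\tau)=\max_m g(\tau,m)$. Fix $0<\epsilon<1$ and $N\ge2/\epsilon^2$. Call the numbers $\epsilon,2\epsilon,\dots,(|M|+1)\epsilon$ *levels*.

For a level $x$, let $D_x$ be the set of words $d\succeq\sigma$ such that all letters of $d$ after $\sigma$ are at least $N$, and $d$ is the only word of $[\sigma,d]$ at which $\bar g>x$. No member of $D_x$ properly extends another.

Let $d\in D_x$ have length $l$, and choose $m=m(x,d)$ with $g(d,m)>x$. Inequality (8) applies with $c=x+1/N$. Since $G^l_\alpha(d,m)=0$ by (10), it gives $F^l_\alpha(d,m)>x/c$. By (9) and (7), for $V_d$-almost all $w$ we have

$$G^l_\alpha(\tau,m)\le1-\frac xc\le\frac1{N\epsilon}\qquad\text{for all }\tau\in[d,w].$$

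Using (8) once more, we get for these $w$

$$g(\tau,m(x,d))\le\frac1{N\epsilon}+x+\frac1N\le x+\epsilon\qquad\text{for all }\tau\in[d,w]. \tag{11}$$

There are finitely many levels. So by (4) and lemma 2, $V_\sigma$-almost every $w$ lies in $H(\sigma,N)$ and satisfies (11) for every level $x$ and every $d\in D_x$ with $d\preceq w$.

Take such a $w$, and suppose that $\bar g$ exceeds the highest level somewhere on $[\sigma,w]$. Then each level $x$ is first exceeded at a word $d_x\in D_x$. Put $m_x=m(x,d_x)$. For levels $x<y$ we have $d_x\preceq d_y$, so that

$$g(d_y,m_x)\le x+\epsilon\le y<g(d_y,m_y).$$

The $|M|+1$ elements $m_x$ of $M$ are therefore distinct, which is impossible. Hence $\bar g\le(|M|+1)\epsilon$ throughout $[\sigma,w]$ for almost all $w$, and

$$(a_k+P_kG^k_\alpha)(\sigma,m)\le 1/N+(|M|+1)\epsilon .$$

Letting $\epsilon\to0$ completes the proof of (10).

Finally, the increasing sequence $G^0_\alpha$ is eventually constant. Its eventual value $G$ satisfies $G=a_0+P_0G$, which is (6). By (10), $G(\emptyset,m)=0$. ∎

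*Proof of theorem 1(b).* Fix a plan with a clock and memory set $M$. We consider each state on the day that it records, so that the plan's choices depend only on states and memory.

For $T>n$, let $K_{\sigma,n,w,T}(m,m')$ be the probability that memory $m$ at $(\sigma,n)$ has become $m'$ on arrival at $(w,T,T)$, when $w$ and $T$ are drawn. Let $K_{\sigma,n}$ be the integral of this matrix over the draw. Since $M$ is finite, $K_{\sigma,n}$ is a stochastic matrix.

Suppose the plan is at $(w,T,T)$ with memory $m$. It will try some letter $w_j$, and failure leads to $(w^j,n_j)$, where $n_j=T+|w|-j+1$. Let $\lambda_T(j,m''\mid w,m)$ be the probability that it tries the $j$-th letter and that its memory after a failure would be $m''$. Put

$$\kappa_T(j,m'\mid w,m)=\sum_{m''}\lambda_T(j,m''\mid w,m)\,K_{w^j,n_j}(m'',m'),\qquad \kappa=\int\kappa_T\,dQ(T).$$

For each $(w,m)$ these are probability distributions on one finite set. Let $G$ be the function that lemma 3 gives for $\kappa$.

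Define $u=0$ at the goal, and

$$u((\sigma,n),m)=\sum_{m'}K_{\sigma,n}(m,m')\,G(\sigma,m'). \tag{12}$$

From any triple, the system reaches the goal or a drawing state in a bounded number of finitely supported moves. Extend $u$ to the triples by backward induction, so that at each of them $u$ equals the plan's expected income for the day plus the expected next value of $u$. Then $0\le u\le1$, and

$$u((w,T,T),m)=\sum_{j,m'}\kappa_T(j,m'\mid w,m)\Big[\frac1{w_j}+\Big(1-\frac1{w_j}\Big)G(w^j,m')\Big]. \tag{13}$$

By (6), the limit of (13), first along $Q$ and then along $V_\sigma$, is $G(\sigma,m)$. So for every $\eta>0$, with probability $1$ under the draw from $(\sigma,n)$, the quantity (13) is within $\eta$ of $G(\sigma,m)$.

The expected value of $u$ one day after $((\sigma,n),m)$ is the integral over the draw of

$$\sum_{m'}K_{\sigma,n,w,T}(m,m')\,u((w,T,T),m').$$

By the preceding paragraph, this integral equals (12). No income is paid at a drawing state, so $u$ satisfies the required inequality there too.

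At a nongoal state on any day other than the one it records, put $u=1$; the inequality is then automatic. Hence $u$ bounds the plan's return. But $u(s_0,m)=0$ for every $m$, by (12) and lemma 3. ∎

### The dividing line

*Proof of theorem 2.* Let $\Gamma$ be the set of diffuse parts. If it is empty, use (i).

For bounded $u\ge0$, form an auxiliary countably additive problem from (3). Its law of motion is $q^c$, with the missing mass $\theta$ sent to a terminal state that pays nothing. Its income is

$$r(s,a)+\theta(s,a)\int u\,d\gamma(\cdot\mid s,a).$$

Let $\Lambda u$ be its optimal return on $S$, and let $\Lambda_fu$ be the return of $f^{(\infty)}$ in it.

If $u\le u^*$, then $u^*$ is excessive for the auxiliary problem, so $\Lambda u\le u^*$. For $0\le u,u'\le u^*$ and a constant $c\ge0$,

$$\int u'\,d\gamma\le\int u\,d\gamma+c\ \text{ for all }\gamma\in\Gamma\qquad\text{implies}\qquad\Lambda u'\le\Lambda u+c. \tag{14}$$

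The reason is that $\Lambda u+c$, given the value $0$ at the terminal state, is excessive for the problem formed from $u'$. The same implication holds for $\Lambda_f$. In particular, these operators are monotone and do not increase distances in the supremum norm.

Put $v_0=0$ and $v_{n+1}=\Lambda v_n$. The $v_n$ increase and are bounded by $u^*$. We show that they converge uniformly. Let $\Delta_n=\sup_{m>n}\|v_m-v_n\|$. By (14),

$$\Delta_{n+1}\le\sup_{m>n,\ \gamma\in\Gamma}\int(v_m-v_n)\,d\gamma\le\Delta_n. \tag{15}$$

Suppose that $\Delta=\lim\Delta_n$ is positive. For each $n\ge1$, choose $m(n)>n$ and $\gamma_n\in\Gamma$ for which the integral in (15) exceeds $\Delta-1/n$. Put

$$E_n=\{v_{m(n)}-v_n>2\Delta/3\}.$$

The integrand is at most $\Delta_n$ everywhere, and at most $\Delta_n-\Delta/3$ off $E_n$. Hence

$$(1-\gamma_n(E_n))\,\Delta/3\le\Delta_n-\Delta+1/n,$$

and $\gamma_n(E_n)\to1$.

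Choose $n_1$ with $\Delta_{n_1}<4\Delta/3$, and put $n_{i+1}=m(n_i)$. The sets $E_{n_i}$ are disjoint, since at a point of two of them the $v_n$ would rise by more than $4\Delta/3$ after stage $n_1$. Thus $\Gamma$ is dispersed, contrary to hypothesis.

So $v_n$ converges uniformly to some $v\le u^*$. Uniform convergence permits passage to the limit in

$$v_{n+1}(s)\ge r(s,a)+\theta(s,a)\int v_n\,d\gamma(\cdot\mid s,a)+\int v_{n+1}\,dq^c(\cdot\mid s,a).$$

Therefore $v$ is excessive for the original problem, and $v=u^*$.

We now discount, as in [1], but only at the diffuse moves. For $0<\beta<1$, the map $u\mapsto\Lambda(\beta u)$ is a contraction of $\{u:0\le u\le u^*\}$. Let $z$ be its fixed point. Since $r\ge0$, we have $\Lambda(cu)\ge c\Lambda u$ for $0\le c\le1$. By induction, $z\ge\beta^nv_n$ for every $n$. Choosing first $n$ and then $\beta$, we can arrange that $z\ge u^*-\epsilon/2$.

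Apply (i) to the auxiliary problem formed from $\beta z$, whose optimal return is $z$. It gives an $f$ with

$$\Lambda_f(\beta z)\ge z-(1-\beta)\epsilon/2 .$$

Let $J=I(f^{(\infty)})$ be the return in the original problem. The one-day equation for $J$ shows that $J\ge\Lambda_fJ\ge\Lambda_f(\beta J)$. Put $e=\sup(z-J)^+$. By (14) for $\Lambda_f$,

$$z-(1-\beta)\epsilon/2\le\Lambda_f(\beta z)\le\Lambda_f(\beta J)+\beta e\le J+\beta e .$$

Hence $e\le(1-\beta)\epsilon/2+\beta e$. So $e\le\epsilon/2$, and $J\ge u^*-\epsilon$. ∎

*Proof of theorem 3.* If $\Gamma$ is not dispersed, neither is any subset, and theorem 2 applies.

Suppose that the $E_i$ are disjoint, $\gamma_i\in\Gamma$, and $\gamma_i(E_i)\to1$. After finitely many are discarded, all $\gamma_i(E_i)$ are positive, so all $E_i$ are infinite. Identify $E_1$ with the state space of the example. Index the remaining pairs $(E_i,\gamma_i)$ by the triples $x$ of the example, writing them $(E_x,\gamma_x)$.

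Keep the moves from triples and from the goal. From a point of $E_x$, let the system move to $x$. From a point in none of the $E_i$, let it move to $s_0$.

For a drawing state $(\sigma,n)$, let $R$ be the law of $x=(w,n+2,T)$ when $w$ is drawn from $V_\sigma$ and then $T$ from $Q$. This is an ultrafilter containing no finite set. Let the move from $(\sigma,n)$ have the law

$$\gamma(B)=\int\gamma_x(B)\,dR(x).$$

This is a setwise limit of members of $\Gamma$, so it belongs to $\Gamma$. All other moves are finitely supported. Thus the diffuse parts of the resulting goal problem lie in $\Gamma$.

Since $\gamma_x(E_x)\to1$ along $R$, we have $\gamma(\bigcup_{x\in C}E_x)=1$ for every $C\in R$. The draw therefore yields $w$ and $T$ with the same law as before. It now takes two days and passes through a point $y\in E_x$, which we regard as recording the day $n+1$. The proof of (a) is unchanged.

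In the proof of (b), the matrix $K_{\sigma,n,w,T}$ now depends on $y$ as well, and $K_{\sigma,n}$ is its integral under $\gamma$. Extend $u$ to the points $y$ by one more step of backward induction, and put $u=1$ outside the sets $E_i$. The quantity (13) depends on $y$ only through $w$ and $T$. So it is still within any $\eta>0$ of $G(\sigma,m)$ with probability $1$, and the expected next value of $u$ at a drawing state is still (12). This proves (b). In particular, (2) fails for every $\epsilon<1$. ∎

## 3. Remarks

(1) In [1] the return is the sum of the expected daily incomes. This amounts to allowing only constant stop rules, and for charges it can be smaller than $I(\pi)$. Theorem 1(a) does use unbounded stop rules. Result (i), however, fails under the other definition too.

To see this, remove the clock and the waiting from the example, and let the acts be the positive integers. Once $w$ has been drawn, act $j$ tries the letter in position $\min(j,|w|)$ at once. From the state in which $w$ has just been drawn, some plan earns $1-\prod_j(1-1/w_j)$ within $2|w|$ days. A stationary plan, randomized or not, is a kernel $\kappa$ with $|M|=1$. Its return from that state is at most the integrand in (6), which has limit $0$ along $V_\emptyset$. So for each stationary plan and each $\epsilon>0$, there is a state from which it earns less than $\epsilon$, while another plan earns more than $1-\epsilon$ in a bounded number of days.

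(2) For stationary plans, the departure from countable additivity can be as slight as desired. At each drawing state $s$, make the draw with an arbitrary probability $\theta(s)>0$, and otherwise stay at $s$. This changes neither the returns of stationary plans nor the validity of theorem 1(a). That is why the diffuse parts in theorem 2 are normalized.

One may also add, at every state, an act that leaves the state unchanged. This does not help a plan $f^{(\infty)}$, and it makes the example a leavable gambling problem in the sense of [4].

(3) Kiefer, Mayr, Shirmohammadi and Totzke [8] give a countable two-person stochastic game in which the goal can be reached with probability $1$, yet a clock and finite memory are useless. There the opponent chooses a reply to suit the plan. In theorem 1, a single law of motion, fixed and known beforehand, defeats all such plans.

Lemma 1 is what makes this possible. Condition (5) is modelled on the property of idempotent ultrafilters used in the Galvin–Glazer proof of Hindman's theorem (see [7]), but it is imposed at every initial segment of the word drawn. The idea of obtaining idempotent ultrafilters as maximal filters of a suitable kind is due to Papazyan [11].

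(4) Closedness was used in theorem 3 only to take limits of the $\gamma_x$ along ultrafilters built from lemma 1. We do not know whether it can be dropped. In particular, we do not know whether (i) must fail when $\Gamma$ consists of infinitely many disjoint copies of one arbitrarily given diffuse charge.

## REFERENCES

[1] D. BLACKWELL, "Positive dynamic programming," *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1 (1967), pp. 415–418.

[2] D. BLACKWELL, "On stationary policies," *J. Roy. Statist. Soc. Ser. A*, Vol. 133 (1970), pp. 33–37.

[3] D. BLACKWELL and S. RAMAKRISHNAN, "Stationary plans need not be uniformly adequate for leavable, Borel gambling problems," *Proc. Amer. Math. Soc.*, Vol. 102 (1988), pp. 1024–1027.

[4] L. E. DUBINS and L. J. SAVAGE, *How to Gamble If You Must*, New York, McGraw-Hill, 1965.

[5] L. E. DUBINS and W. D. SUDDERTH, "An example in which stationary strategies are not adequate," *Ann. Probab.*, Vol. 3 (1975), pp. 722–725.

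[6] E. B. FRID, "On a problem of D. Blackwell from the theory of dynamic programming," *Theory Probab. Appl.*, Vol. 15 (1970), pp. 719–722.

[7] N. HINDMAN and D. STRAUSS, *Algebra in the Stone–Čech Compactification*, Berlin, de Gruyter, 1998.

[8] S. KIEFER, R. MAYR, M. SHIRMOHAMMADI and P. TOTZKE, "Strategy complexity of reachability in countable stochastic 2-player games," arXiv:2203.12024.

[9] M. ORKIN, "On stationary policies—the general case," *Ann. Statist.*, Vol. 2 (1974), pp. 219–222.

[10] D. ORNSTEIN, "On the existence of stationary optimal strategies," *Proc. Amer. Math. Soc.*, Vol. 20 (1969), pp. 563–569.

[11] T. PAPAZYAN, "Filters and semigroup properties," *Semigroup Forum*, Vol. 41 (1990), pp. 329–338.

[12] W. D. SUDDERTH, "Finitely additive dynamic programming," *Math. Oper. Res.*, Vol. 41 (2016), pp. 92–108.
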